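# Uncomputable Revenues in Dynamic Mechanism Design with Interdependent Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

The mechanism MATRIX of Nath, Zoeter, Narahari and Dance is efficient, ex-post incentive compatible and ex-post individually rational for interdependent valuations and Markov types. With $n$ agents, however, its deficit can be $n-1$ times the social welfare. We ask how far history-dependent payments can improve on it. We consider markets with finitely many types, rational data, positive welfare and unique efficient allocations. For these, a number in $(1-n,1]$ occurs as the ratio of optimal revenue to welfare if and only if it is lower semicomputable. In particular, there is a single two-agent market whose optimal revenue is an uncomputable number. Moreover, no algorithm can distinguish markets in which the designer can collect the entire welfare from markets in which almost all of MATRIX's worst-case deficit is unavoidable. These results hold for every rational discount factor and with strictly positive transition probabilities. With private values, the same optimum can be computed to any precision.

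## 1 Introduction

Consider a hospital that sends scans to an outside laboratory over many years. The hospital's benefit depends on the laboratory's current skill, which only the laboratory knows. A coordinator can ask both parties for their types, assign the work, and then ask what the work turned out to be worth. Nath, Zoeter, Narahari and Dance (2015) show that these two rounds of reports suffice for efficiency, truthfulness and voluntary participation. Their mechanism, MATRIX, leaves each agent her marginal contribution to welfare. When both parties are indispensable, each receives the whole welfare, and the coordinator covers the shortfall.

This subsidy may be unnecessary. The hospital's experience partly verifies the laboratory's claims, so some lies can be caught and fined. A lie that passes today may also be exposed later, since the liar must keep producing reports with the right statistics. It is natural to look for the best mechanism that exploits this.

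We show that this problem cannot be solved by an algorithm, even approximately. Discounting usually makes the distant future negligible. Here it does not, because a test at a remote date can carry stakes large enough to remove an information rent at date zero.

### 1.1 Prior work

Mezzetti (2004) introduced the second round of reports, and Mezzetti (2007) used it to extract surplus in static settings. Nath and Zoeter (2013) made the second round strictly truthful. MATRIX combines these ideas with the dynamic pivot mechanism of Bergemann and Välimäki (2010). Its authors observe that it costs as much to compute as its private-value counterpart. They close by asking for a characterization of all efficient, strictly truthful mechanisms in the spirit of Green and Laffont (1977). He and Li (2016), Liu (2018) and Noda (2019) give further positive results on efficiency, budget balance and surplus extraction in dynamic models.

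The hardness results that we know for optimal mechanisms concern finite horizons. Papadimitriou et al. (2016) prove hardness for deterministic dynamic auctions. Zhang and Conitzer (2021) show that approximating the principal's utility within $7/8+\varepsilon$ is NP-hard. Loiseau, Mauras and Xu (2026) prove NP-hardness for static auctions with interdependence. For discounted partially observable Markov decision processes, exact threshold questions are undecidable (Madani, Hanks and Condon, 2003), but the value can be approximated by truncating the horizon. In our problem approximation itself is impossible.

Our proofs borrow several ideas. The closest is due to Fijalkow, Kiefer and Shirmohammadi (2020), who prove that it is undecidable whether a controlled process can reproduce the law of a given Markov chain. The thinning step in our Lemma 2 is theirs. Statistically undetectable lies are central in Rahman (2011) and in Hörner, Takahashi and Vieille (2015). Bell, Halava and Hirvensalo (2013) encode Diophantine equations in probabilistic automata. We use promised utilities as in Fernandes and Phelan (2000), bisimulation as in Larsen and Skou (1991), and nested scoring rules in the spirit of Chambers and Lambert (2021). The form of our characterization follows the theorem of Hochman and Meyerovitch (2010) on entropies of shifts of finite type.

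### 1.2 Contributions

Let $\mathrm{OPT}$ be the supremum of expected revenue over mechanisms that keep MATRIX's guarantees, and let $\overline W>0$ be the expected welfare. Markets have finitely many types, rational data and unique efficient allocations. Payments may depend on the history. The ratio $\mathrm{OPT}/\overline W$ always lies in $[1-n,1]$, and Table 1 shows what kind of number it can be.

| Valuations | Types redrawn each period | Markov types |
|---|---|---|
| Private | rational | computable |
| Interdependent | rational | **any lower semicomputable number in $(1-n,1]$** |

*Table 1: The ratio of optimal revenue to welfare.*

- A number in $(1-n,1]$ is the ratio of some market if and only if it is lower semicomputable (Theorems 1 and 3).
- It is undecidable whether the ratio is $1$ or below $1-n+\varepsilon$, even when one of the two is promised (Theorem 2). Thus no characterization of these mechanisms can yield an algorithm for approximating the optimal revenue.
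- The payments needed to avoid a deficit have no computable bound (Corollary 1).
- Interdependence is essential, since with private values $\mathrm{OPT}$ is computable (Proposition 2).

Section 2 gives the model. Section 3 constructs the hard markets. Section 4 proves the converse, and Section 5 concludes.

## 2 Background and Model

There are agents $N=\{1,\dots,n\}$, with $n\ge2$, and periods $t=0,1,\dots$. Utilities are quasi-linear and are discounted by $\delta\in(0,1)$. Agent $i$ has a finite type set $\Theta_i$, and $\Theta=\prod_i\Theta_i$. The initial profile is drawn from a product distribution $\mu$. We keep the three assumptions of Nath et al.

**Stationary Markov Type Transitions, SMTT.** After allocation $a$ at profile $\theta$, the next profile has law $F_{a,\theta}=\prod_iF_i(\cdot\mid a,\theta_i)$. We write $F_{a,\theta}w$ for the expectation of $w\in\mathbb R^\Theta$.

**Subset Allocation, SA.** An allocation is a subset $a\subseteq N$.

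**Peer Influenced Valuations, PIV.** The value $v_i(a,\theta)\in[-M,M]$ depends only on the types of the agents in $a$, and is zero if $i\notin a$.

**Efficient Allocation, EFF.** Let $W(\theta)$ be the maximal expected discounted sum of values. The welfare lost by choosing $a$ at $\theta$ is
$$\Delta(\theta,a)=W(\theta)-\sum_jv_j(a,\theta)-\delta F_{a,\theta}W\ \ge 0 .$$
Let $W_{-i}(\theta_{-i})$ be the maximal welfare when $i$ is never selected, and put $m_i=W-W_{-i}$. Then $0\le m_i\le W$.

**Definition 1 (Market).** A *market* is such an environment in which all data are rational, $\overline W=\mathbb E_\mu W>0$, and each $\Delta(\theta,\cdot)$ has a unique zero $a^*(\theta)$.

In each period the agents report types $\hat\theta$, and $a^*(\hat\theta)$ is chosen. They then observe their values and report $\hat v\in[-M,M]^n$. Payments are functions of all messages so far. They are bounded by a constant that may depend on the mechanism.

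**Definition 2 (Admissible mechanism).** A mechanism is *admissible* if the following hold for every agent, history of messages and true profile, when the other agents are truthful.

1. *Within-period ex-post incentive compatibility (EPIC):* no joint misreport of her current type and value is profitable.
2. *Strict second stage:* after a true type report, a false value report is strictly worse than the true one.
3. *Within-period ex-post individual rationality (EPIR):* her truthful continuation utility is nonnegative.

By the single deviation principle, EPIC also excludes randomized and multi-period deviations.

If $U_i(\theta)$ is agent $i$'s utility from the initial profile $\theta$, the expected revenue is $\overline W-\sum_i\mathbb E_\mu U_i$. Its supremum over admissible mechanisms is $\mathrm{OPT}$. MATRIX is admissible with $U_i=m_i$, so
$$(1-n)\overline W\le \mathrm{OPT}\le\overline W .$$

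**Mechanisms as corrections to MATRIX.** Fix an agent $i$. Only lies that the other agents' values do not expose need to be deterred by rents.

**Definition 3 (Silent lie, plan).** A pair $(\theta,\hat\theta)$ with $\hat\theta_{-i}=\theta_{-i}$ is a *silent lie* if $v_j(a,\theta)=v_j(a,\hat\theta)$ for all $j\ne i$, where $a=a^*(\hat\theta)$. For $u,w\in\mathbb R^\Theta$, its *slack* is
$$S(u,w;\theta,\hat\theta)=\Delta(\theta,a)+u(\theta)-u(\hat\theta)-\delta(F_{a,\theta}-F_{a,\hat\theta})w. \tag{1}$$
A *plan* is a bounded family of vectors $h_\sigma\in\mathbb R^\Theta$, indexed by finite sequences $\sigma$ of profiles, such that $m_i+h_\emptyset\ge0$ and $S(h_\sigma,h_{\sigma\hat\theta};\theta,\hat\theta)\ge0$ for every $\sigma$ and every silent lie.

By SMTT, $F_{a,\theta}$ and $F_{a,\hat\theta}$ have the same marginal on the other agents' types. Adding a function of $\theta_{-i}$ to $u$ or to $w$ therefore leaves (1) unchanged.

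**Lemma 1.** *Initial utilities $(U_i)_{i\in N}$ arise from an admissible mechanism if and only if each $U_i$ equals $m_i+h_\emptyset$ for some plan $h$ for agent $i$.*

*Proof.* For a bounded family $(U_\sigma)$, a pair with $\hat\theta_{-i}=\theta_{-i}$, and $a=a^*(\hat\theta)$, put
$$\Lambda=U_\sigma(\theta)-U_\sigma(\hat\theta)-v_i(a,\theta)+v_i(a,\hat\theta)-\delta(F_{a,\theta}-F_{a,\hat\theta})U_{\sigma\hat\theta}.$$
If the lie is silent and $U_\sigma=m_i+h_\sigma$, then $\Lambda$ equals the slack. To see this, expand $\Delta(\theta,a)=\Delta(\theta,a)-\Delta(\hat\theta,a)$. The other agents' values cancel, and $W$ may be replaced by $m_i$.

Given an admissible mechanism, let $U_\sigma$ be $i$'s truthful continuation utility after the type reports $\sigma$, each accompanied by the value reports that it predicts. A silent lie followed by $\hat v_i=v_i(a,\hat\theta)$ produces the same messages as truthful play at $\hat\theta$. It therefore yields $U_\sigma(\theta)-\Lambda$. EPIC gives $\Lambda\ge0$, and EPIR gives $U_\emptyset\ge0$.

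Conversely, take a plan and put $U_\sigma=m_i+h_\sigma$. For $\sigma\neq\emptyset$, add a constant that makes all these vectors nonnegative. This does not affect $\Lambda$. After the type reports $\sigma$, pay agent $i$
$$U_\sigma(\hat\theta)-v_i(a,\hat\theta)-\delta F_{a,\hat\theta}U_{\sigma\hat\theta}-K\,\mathbf 1\{\hat v_{-i}\ne v_{-i}(a,\hat\theta)\}-\big(\hat v_i-v_i(a,\hat\theta)\big)^2, \tag{2}$$
where $K\ge\sup|\Lambda|$. The truthful continuation utility telescopes to $U_\sigma\ge0$. A one-period deviation loses $\Lambda$, plus $K$ if the lie is not silent, plus the quadratic term. This proves EPIC and strictness. ∎

If $F_i$ does not depend on $\theta_i$, the last term of (1) vanishes. Then $\mathrm{OPT}$ is the value of a finite rational linear program, which gives the first column of Table 1.

**Computability.** A real number is *lower semicomputable* if an algorithm can enumerate the rationals below it. It is *computable* if an algorithm can approximate it to any requested precision. The sum of $4^{-k}$ over the indices $k\ge1$ of halting programs is lower semicomputable and not computable. We write $\mathbb N=\{0,1,\dots\}$ and use one external result.

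**DPRM Theorem** (Davis, Putnam, Robinson; Matiyasevich, 1970). *For every computably enumerable $E\subseteq\mathbb N^j$, there is an integer polynomial $P$ such that $x\in E$ if and only if $P(x,y)=0$ for some tuple $y$ of natural numbers.*

## 3 Diophantine Markets under SA and PIV

In our markets, an agent with good prospects earns a rent by posing as one with poor prospects. The type she imitates sometimes learns the outcome of a coin toss in advance, so she must be able to predict the coin just as often. Whether she can is governed by a polynomial.

Fix $n\ge2$ and rationals $\delta,\nu\in(0,1)$ and $p\in(0,1/4]$. Let $P(z_1,\dots,z_d)$ be an integer polynomial with $d\ge2$. Define
$$\beta=\sup\Big(\{0\}\cup\Big\{\frac{z_1}{z_2+1}:z\in\mathbb N^d,\ P(z)=0\Big\}\Big)\in[0,\infty],$$
$$Q_H(z)=z_1\big(P(z)^2-1\big),\qquad Q_L(z)=Q_H(z)+z_2+1 .$$
If $\beta\le1$, then
$$(1-\beta)Q_H(z)+\beta Q_L(z)\ge0\quad\text{for all }z\in\mathbb N^d. \tag{3}$$
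Indeed, at a zero of $P$ the left side is $\beta(z_2+1)-z_1$, and elsewhere both polynomials are nonnegative.

Let $D$ bound the degrees of $Q_H$ and $Q_L$. For $r\in\{H,L\}$, expand
$$Q_r(z)=\sum_{\kappa\in\{0,\dots,D\}^d}\alpha_{r,\kappa}\prod_j\binom{z_j}{\kappa_j}.$$
Put $\alpha_{r,\kappa}=0$ if some $\kappa_j=D+1$, and let $B=2\max|\alpha_{r,\kappa}|>0$. Define the probabilities
$$\pi(r,\kappa)=\tfrac12+\alpha_{r,\kappa}/B\ \ (r=H,L),\qquad \pi(H',\kappa)=\tfrac12,\qquad\pi(L',\kappa)=0 .$$

**Types.** Every agent has the following types.

- *Start types* $s,s'$. She begins as $s$ with probability $\nu$, and as $s'$ otherwise.
- *Trade types* $H,H'$, called *high*, and $L,L'$, called *low*.
- *Counting types* $(r,j,\kappa)$, with a root $r\in\{H,L,H',L'\}$, a phase $j\in\{1,\dots,d\}$ and counters $\kappa\in\{0,\dots,D+1\}^d$.
- *Forecast types* $f_+,f_-$, called *informed*, and $f_0$.
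- *Coin types* $c_+,c_-$.

The last three kinds are *test types*. Each type $x$ has an integer *label* $\ell(x)$. We use one label for the start types, one for the trade types, one for each phase, one for the forecast types, and one for each coin type. These labels are distinct.

**Transitions.** Define a kernel $G$, with rows $G_x$, as follows.

- $s$ moves to $H$ with probability $1-p$ and to $L$ with probability $p$.
- $s'$ moves to $H'$ with probability $p$ and to $L'$ with probability $1-p$.
- A trade type $r$ moves to $(r,1,0)$.
- With probability $1/2$, type $(r,j,\kappa)$ *stays* in phase $j$. In that case $\kappa_j$ increases by one with probability $1/2$, capped at $D+1$.
- Otherwise it moves to $(r,j+1,\kappa)$ if $j<d$. If $j=d$, it moves to each of $f_+,f_-$ with conditional probability $\pi(r,\kappa)/2$, and to $f_0$ with the remaining probability.
- $f_\pm$ moves to $c_\pm$, and $f_0$ moves to each coin type with probability $1/2$. Coin types stay fixed.

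Let $\omega$ put mass $1/7$ on each start type and each trade type, and spread the remaining $1/7$ uniformly over the test types. The transition law is
$$F_i(\cdot\mid a,x)=(1-p)G_x+p\,\omega .$$
It is strictly positive and does not depend on $a$. We call a draw from $\omega$ a *reset*, and we put $\delta'=\delta(1-p)$.

Under $G$, let $z_j$ be the number of stays in phase $j$, and let $|z|=\sum_jz_j$. The vector $z$ is independent of the root and is determined by the sequence of labels. Given $z$, the final counters equal $\kappa\in\{0,\dots,D\}^d$ with probability $2^{-|z|}\prod_j\binom{z_j}{\kappa_j}$. Hence the probability of becoming informed, given the root and $z$, is
$$\varphi_r(z)=\frac12+\frac{2^{-|z|}}{B}Q_r(z)\ \ (r=H,L),\qquad\varphi_{H'}(z)=\frac12,\qquad\varphi_{L'}(z)=0. \tag{4}$$

**Valuations.** A *trade profile* is one in which all agents have trade types. With indices taken modulo $n$, set
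$$v_i(N,\theta)=\begin{cases}\dfrac{1+p}{n}-\mathbf 1\{\theta_i\text{ is low}\}&\text{at a trade profile},\\[2mm] \dfrac pn+2\big(\ell(\theta_{i+1})-\ell(\theta_i)\big)&\text{otherwise.}\end{cases}$$
For $a\ne N$, members of $a$ have value $-1$ and the other agents have value $0$.

The total value of $N$ is $1+p-\#\{\text{low agents}\}$ at a trade profile, and $p$ elsewhere. So the unique efficient allocation is $\emptyset$ at trade profiles with at least two low agents, and $N$ otherwise. We have defined a market. In it $W_{-i}=0$, so $m_i=W$ and MATRIX earns $(1-n)\overline W$.

If $a^*(\hat\theta)=\emptyset$, every lie is silent. If $a^*(\hat\theta)=N$, **a lie is silent exactly when it preserves the label**. Equal labels clearly leave the others' values unchanged. If the labels differ and neither profile is a trade profile, then $v_{i-1}$ changes. If exactly one is a trade profile, then $|v_{i-1}|<1$ at that profile and $|v_{i-1}|>1$ at the other.

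For $\theta_{-i}\in\{s,s'\}^{n-1}$, let $q_k$ be the probability that in period 1 all other agents have trade types and exactly $k$ of them are low. Define
$$g(b;\theta_{-i})=\delta'\big[(1-2p)q_0-b\,p\,q_1\big].$$
Each agent's odds of being low rather than high are at most $1/p$, so $0<pq_1\le(n-1)q_0$. Thus $g$ is strictly decreasing in $b$, and it is positive for $b\le1/(2n)$.

### 3.1 Rents that no mechanism can avoid

**Lemma 2.** *If $\beta\le1$, every admissible mechanism has $U_i(s,\theta_{-i})\ge g(\beta;\theta_{-i})$ for all $i$ and all $\theta_{-i}\in\{s,s'\}^{n-1}$.*

*Proof.* We give a strategy for type $s$. She may act as if she observed resets, by drawing after each transition an indicator with the correct conditional law. From her first reset onward she is truthful. Until then she reports as follows.

1. In period 0 she reports $s'$.
2. In period 1 she reports $H'$ with probability $\beta$ if her type is $L$, and with probability $p(1-\beta)/(1-p)$ if it is $H$. Otherwise she reports $L'$.
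3. While counting, she reports this false root and her true phase. She draws the increments of the reported counters with her own coins.
4. At the forecast, suppose that her false root is $H'$ and she is informed. She reveals her type with probability $1/(2\bar\varphi(z))$, where $\bar\varphi=(1-\beta)\varphi_H+\beta\varphi_L$. In every other case she reports $f_0$.
5. Afterwards she is truthful.

Step 4 is feasible because $\bar\varphi\ge1/2$, by (3) and (4). In every second stage she reports $v_i(a^*(\hat\theta),\hat\theta)$.

We claim that her type reports have exactly the law of a truthful path from $s'$. Resets occur at independent times and are copied, so it suffices to check this under $G$.

She reports $H'$ with probability $p\beta+p(1-\beta)=p$. Given that report, her true root is $L$ with probability $\beta$. The counting reports have the correct law. They reveal nothing about the true root, and nothing about the true counters beyond $z$. Given a reported history with root $H'$, she is therefore informed with probability $\bar\varphi(z)$. So she reports each of $f_+,f_-$ with probability $1/4$, as required. With root $L'$ she reports $f_0$, also as required. A report $f_\pm$ is followed by $c_\pm$. After a report $f_0$ the coin is fair, by the symmetry between $+$ and $-$. This proves the claim.

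Her reported path is independent of the other agents' paths and always carries her true label. Hence all messages have the same joint law as under truthful play from $(s',\theta_{-i})$. Her utility is therefore $U_i(s',\theta_{-i})\ge0$ plus the expected discounted excess of her true values over her reported values.

This excess is nonzero only in period 1, without a reset, at a trade profile. If no other agent is low, $N$ is chosen whatever she reports, and the expected excess is $(1-p)-p$. If exactly one is low, $N$ is chosen only when she reports $H'$, and the expected excess is $-p\beta$. If more are low, it is zero. The total is $g(\beta;\theta_{-i})$, and EPIC gives the lemma. ∎

### 3.2 A mechanism that matches the bound

Each zero of $P$ gives a bet on the coin that separates the roots.

**Lemma 3.** *Let $b\ge0$. Suppose that $b=0$, or that $P$ has a zero $z\in\mathbb N^d$ whose ratio $\rho=z_1/(z_2+1)$ satisfies $\rho=b$ or $\rho>1$. Then some admissible mechanism has*
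$$U_i(s',\theta_{-i})=0,\qquad U_i(s,\theta_{-i})=g^+:=\max\{g(b;\theta_{-i}),0\}$$
*for all $i$ and all $\theta_{-i}\in\{s,s'\}^{n-1}$.*

*Proof.* Choose $\lambda\ge0$ with
$$b\le\lambda\rho,\qquad b\le1+\lambda(\rho-1). \tag{5}$$
If $b=0$, take $\lambda=0$ and any $z$. Otherwise take $\lambda=1$ if $\rho=b$, and take $\lambda$ large if $\rho>1$.

*The bet.* Let $\ell_2,\dots,\ell_\tau$ be the labels in periods $2,\dots,\tau$ of a path with stay counts $z$, ending with the forecast label. For a constant $C\ge0$, define $V_t(x)=0$ if $\ell(x)\ne\ell_t$, and otherwise
$$V_\tau(x)=\delta'C\langle G_x,G_x\rangle,\qquad V_t(x)=\delta'G_xV_{t+1}\quad(2\le t<\tau).$$
Here $\langle G_x,G_x\rangle$ is $1$ for an informed type and $1/2$ for $f_0$. For a trade type $r$, it follows that
$$e(r):=\delta'G_rV_2=C\,(\delta')^{\tau}\,2^{-|z|-d-1}\big(1+\varphi_r(z)\big).$$
At a zero of $P$ we have $Q_H=-\rho(z_2+1)$ and $Q_L=(1-\rho)(z_2+1)$. By (4), we can choose $C$, with $C=0$ when $\lambda=0$, so that
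$$e(H)-e(H')=-\lambda\rho,\qquad e(L)-e(H')=\lambda(1-\rho),\qquad e(L')\le e(L). \tag{6}$$

*The plan.* Call $\theta_{-i}$ *pivotal* if it consists of trade types, exactly one of which is low. All entries of the plan are zero except the following.

- For $\theta_{-i}\in\{s,s'\}^{n-1}$, put $h_\emptyset(s',\theta_{-i})=-W(s',\theta_{-i})$ and $h_\emptyset(s,\theta_{-i})=g^+-W(s,\theta_{-i})$.
- Suppose that in period 0 agent $i$ reported $s'$ and the others reported start types. In period 1, for pivotal $\theta_{-i}$, put $h_\sigma(H,\theta_{-i})=-p$ and $h_\sigma(H',\theta_{-i})=b-p$.
- Suppose further that in period 1 she reported $H'$ and the others' reports were pivotal. The bet is *live* in period $t\in\{2,\dots,\tau+1\}$ if her reported labels in periods $2,\dots,t-1$ were $\ell_2,\dots,\ell_{t-1}$. While it is live, put $h_\sigma(\theta)=V_t(\theta_i)$ for $t\le\tau$. For $t=\tau+1$, put $h_\sigma(\theta)=C\,G_f(\theta_i)$, where $f$ is her reported forecast.

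We check every silent lie from a type $x$ to a type $y$. The reset terms cancel in (1), so the continuation term is $\delta'(G_x-G_y)w$, averaged over the others' next types. When all plan terms vanish, the slack is $\Delta\ge0$. Three situations remain.

*A live bet.* If the report leads to $\emptyset$, then $y$ is a trade type. The slack is then $\Delta+h_\sigma(\theta)\ge0$. Otherwise $x$ and $y$ share a label.

- At $t=\tau+1$, the vector $h_\sigma$ depends only on the label and its successor is zero.
- At $t\le\tau$, if the label is not $\ell_t$, all plan terms vanish.
- If the label is $\ell_t$ and $t<\tau$, the plan terms cancel by the definition of $V_t$.
- If the label is $\ell_\tau$ and $t=\tau$, they sum to $\delta'C\langle G_x,G_x-G_y\rangle$. This is nonnegative for all forecast types $x,y$.

*Period 1, with $\theta_{-i}$ pivotal.* If $y$ is not a trade type, neither is $x$, and the plan terms vanish.

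If $y$ is low, the slack is $\Delta(\theta,\emptyset)+h_\sigma(\theta)$. The second term is zero unless $x$ is high. In that case it is at least $-p$, while $\Delta(\theta,\emptyset)=p$.

If $y$ is high, then $x$ is a trade type, and $\Delta(\theta,N)$ is $0$ for high $x$ and $1-p$ for low $x$. By (6), the slacks are:

| | $x=H$ | $x=H'$ | $x=L$ | $x=L'$ |
|---|---|---|---|---|
| $y=H$ | $0$ | $b$ | $1$ | $1$ |
| $y=H'$ | $\lambda\rho-b$ | $0$ | $1-b+\lambda(\rho-1)$ | $\ge 1-b+\lambda(\rho-1)$ |

All are nonnegative by (5).

*Period 0, with $\theta_{-i}\in\{s,s'\}^{n-1}$.* The allocation is $N$, so only lies between $s$ and $s'$ matter. The start type affects welfare only in period 1. There, being high adds $1$ if no other agent is low, and adds $p$ if exactly one is. Hence
$$W(s,\theta_{-i})-W(s',\theta_{-i})=\delta'(1-2p)(q_0+pq_1).$$
The lie from $s'$ to $s$ has slack equal to this difference minus $g^+$, which is nonnegative. The lie from $s$ to $s'$ has slack
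$$g^+-\delta'(1-2p)(q_0+pq_1)+\delta'q_1\big[(1-p)p+p(b-p)\big]=g^+-g(b;\theta_{-i})\ge0 .$$

Finally, $W+h_\emptyset\ge0$. So $h$ is a plan, and Lemma 1 applies. ∎

**Proposition 1.** *If $\beta>1$, some admissible mechanism earns $\overline W$. If $\beta\le1/(2n)$, then*
$$\frac{\mathrm{OPT}}{\overline W}=\psi(p,\nu,\beta):=1-\frac{n\nu\,\mathbb E_\mu\, g(\beta;\theta_{-i})}{\overline W}.$$

*Proof.* If $\beta>1$, apply Lemma 3 with $b$ so large that $g^+=0$ for all $\theta_{-i}$. If $\beta\le1/(2n)$, Lemma 2 and EPIR show that the ratio is at most $\psi$. Lemma 3 applies to values of $b$ with supremum $\beta$, and $g^+=g$ for all of them. This gives the reverse inequality. ∎

### 3.3 The possible values of the optimal revenue

We record three properties of $\psi$, extending its formula to $\nu\in[0,1]$.

**(a)** *It depends on $P$ only through $\beta$.* Merging all test types gives a seven-state Markov chain that does not involve $P$. This chain determines $q_0$, $q_1$ and $\overline W$.

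**(b)** *It is continuous in $\nu$, and for $\nu>0$ it is affine and strictly increasing in $\beta$.* Continuity holds because $\overline W\ge p$. The coefficients of the affine map are rational when $p$ and $\nu$ are.

**(c)** *We have $\psi(p,0,\beta)=1$, and $\psi(p,1,\beta)\to1-n$ as $p\to0$.* For $\nu=1$, the probability that everyone is high in period 1 tends to $1$. In each other period, the probability of a trade profile tends to $0$. So both $g$ and $\overline W$ tend to $\delta$.

**Theorem 1.** *Let $n\ge2$, let $\delta\in(0,1)$ be rational, and let $\xi\in(1-n,1]$ be lower semicomputable. There is a market with $n$ agents and discount factor $\delta$ in which $\mathrm{OPT}/\overline W=\xi$. Its transition probabilities are strictly positive and do not depend on the allocation.*

*Proof.* For $\xi=1$, take $P=0$. Suppose that $\xi<1$.

By (c), choose a rational $p$ with $\psi(p,1,\frac1{4n})<\xi$. By continuity, $\psi(p,\nu^*,\frac1{4n})=\xi$ for some $\nu^*\in(0,1)$. By (b), any rational $\nu$ close enough to $\nu^*$ satisfies
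$$\psi(p,\nu,0)<\xi<\psi\big(p,\nu,\tfrac1{2n}\big).$$
Fix such a $\nu$, and let $\beta^*\in(0,\frac1{2n})$ solve $\psi(p,\nu,\beta^*)=\xi$.

The number $\beta^*$ is an increasing rational affine function of $\xi$, so it is lower semicomputable. The set $\{(z_1,z_2)\in\mathbb N^2:z_1/(z_2+1)<\beta^*\}$ is therefore computably enumerable. Let $P$ represent it as in the DPRM Theorem. Then $\beta=\beta^*$, and (a) and Proposition 1 complete the proof. ∎

Since $\overline W$ is rational, an uncomputable $\xi$ gives a two-agent market with uncomputable optimal revenue. Choosing $\xi<0$ makes the least necessary subsidy uncomputable.

### 3.4 Complexity of improving on MATRIX

**Theorem 2.** *Let $n\ge2$, let $\delta\in(0,1)$ be rational, and let $\varepsilon\in(0,1)$. There is a computable sequence of markets $\mathcal E_1,\mathcal E_2,\dots$, which differ only in their strictly positive transition probabilities, with the following properties.*

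1. *MATRIX earns $(1-n)\overline W$ in every $\mathcal E_k$.*
2. *If program $k$ halts, some admissible mechanism earns $\overline W$.*
3. *If program $k$ does not halt, then $\mathrm{OPT}<(1-n+\varepsilon)\overline W$.*

*Proof.* By (b) and (c), fix rationals $p,\nu$ with $\psi(p,\nu,0)<1-n+\varepsilon$. By the DPRM Theorem, there is an integer polynomial in $k,z_3,\dots,z_d$ that has a zero in the natural numbers for exactly the halting indices $k$. Substitute $k$ to obtain $P$, and let $\mathcal E_k$ be the resulting market. The numbers $d$ and $D$ can be fixed independently of $k$, so only $\pi$ varies.

Since $P$ does not involve $z_1$ or $z_2$, we have $\beta=\infty$ if program $k$ halts, and $\beta=0$ otherwise. Apply Proposition 1. ∎

**Corollary 1.** *There is no computable function $K(k)$ such that, for every halting $k$, some admissible mechanism for $\mathcal E_k$ has nonnegative expected revenue and payments bounded by $K(k)$ in absolute value.*

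*Proof.* Let $T$ be the least $|z|$ over the zeros of $P$, and suppose that payments are bounded by $K$. Run the strategy of Lemma 2 with $0$ in place of $\beta$, capping the probability in step 4 at one.

For $|z|<T$ we have $Q_H(z)\ge0$, so the cap does not bind. The forecast always occurs after period $|z|$. Hence the messages before period $T$ have the truthful law from $s'$. The excess of true over reported values is still $g(0;\theta_{-i})$, so
$$U_i(s,\theta_{-i})\ge g(0;\theta_{-i})-\frac{2(M+K)\delta^T}{1-\delta}.$$
Nonnegative revenue then requires
$$\frac{2n(M+K)\delta^T}{1-\delta}\ge(n-1-\varepsilon)\overline W .$$
A computable bound on $K$ would give a computable bound on $T$. A finite search for a zero would then decide the halting problem. ∎

**Remark.** These lower bounds do not come from the ex-post solution concept or from strictness. The strategy in Lemma 2 uses no information about the other agents. Averaging over $\theta_{-i}$ therefore gives the same revenue bound under Bayesian incentive compatibility and interim participation in period 0 alone. Deleting the quadratic term from (2) gives the same revenues with Mezzetti's indifferent second stage.

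## 4 Discussion of a General Result

We now show that Theorem 1 is best possible. Fix any market and an agent $i$. Let $R_i$ be the infimum of $\mathbb E_\mu(m_i+h_\emptyset)$ over her plans. By Lemma 1, $\mathrm{OPT}=\overline W-\sum_iR_i$.

We will approximate plans by finite objects. Rounding can violate a binding constraint, so we first identify the constraints that can be made strict.

### 4.1 Lies that can be made strictly unprofitable

Write $F_\theta=F_{a^*(\theta),\theta}$. Let $\theta\sim_0\hat\theta$ mean that the two profiles have the same $\theta_{-i}$, the same efficient allocation, and the same values for all $j\ne i$ at that allocation. Let $\theta\sim_{k+1}\hat\theta$ mean that $\theta\sim_k\hat\theta$ and that $F_\theta,F_{\hat\theta}$ give equal mass to each $\sim_k$-class.

These equivalence relations stabilize at some finite index $J$. Call profiles *equivalent* if they are related by $\sim_J$. Let $\mathcal L\subseteq\mathbb R^\Theta$ consist of the vectors that are constant on equivalence classes. A lie between equivalent profiles is silent and has $\Delta=0$. Its slack is zero whenever $u,w\in\mathcal L$.

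**Lemma 4.** *Every vector of every plan lies in $\mathcal L$. Moreover, one can compute a rational $\gamma>0$ and a plan $h^0$, taking finitely many rational values, whose slack is at least $\gamma$ on every silent lie between inequivalent profiles.*

*Proof.* Given a plan, let $\zeta<\infty$ be the supremum of $h_\sigma(\hat\theta)-h_\sigma(\theta)$ over all $\sigma$ and all equivalent pairs. For such a pair, $F_\theta$ and $F_{\hat\theta}$ agree on equivalence classes. So (1) gives
$$h_\sigma(\hat\theta)-h_\sigma(\theta)\le\delta(F_{\hat\theta}-F_\theta)h_{\sigma\hat\theta}\le\delta\zeta .$$
Hence $\zeta=0$.

For the second claim, let $I_k(\theta)$ be the indicator vector of the $\sim_k$-class of $\theta$, and put $\Phi_k(\theta)=F_\theta I_k$. For a rational $\epsilon>0$, let $\Gamma\ge0$ solve the linear system
$$\Gamma(\theta)=\delta\sum_{k<J}\epsilon^{k+1}\|\Phi_k(\theta)\|^2+\delta F_\theta\Gamma .$$
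Put $h^0_\emptyset=\Gamma$. If $\sigma$ ends with the profile $\theta^-$, put
$$h^0_\sigma(\theta)=\Gamma(\theta)+2\sum_{k<J}\epsilon^{k+1}\langle\Phi_k(\theta^-),I_k(\theta)\rangle .$$

A silent lie with $\theta\not\sim_0\hat\theta$ changes the allocation. Its slack is $\Delta+O(\epsilon)$, and $\Delta>0$ because the efficient allocation is unique.

If $\theta\sim_0\hat\theta$, substitution in (1) gives the slack
$$\delta\sum_{k<J}\epsilon^{k+1}\|\Phi_k(\theta)-\Phi_k(\hat\theta)\|^2+2\sum_{k<J}\epsilon^{k+1}\langle\Phi_k(\theta^-),I_k(\theta)-I_k(\hat\theta)\rangle,$$
where the second sum is absent for $\sigma=\emptyset$. Both sums vanish for equivalent profiles. Otherwise there is a $j<J$ with $\theta\sim_j\hat\theta$ and $\theta\not\sim_{j+1}\hat\theta$. The first sum is then at least a positive multiple of $\epsilon^{j+1}$, while the second is $O(\epsilon^{j+2})$.

There are finitely many distinct slacks. Halve $\epsilon$ until all those between inequivalent profiles are positive, and take $\gamma$ to be a positive rational lower bound on them. ∎

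### 4.2 The converse of Theorem 1

**Theorem 3.** *In every market, $\mathrm{OPT}/\overline W$ is lower semicomputable. Hence, for every $n\ge2$ and rational $\delta\in(0,1)$, a number in $(1-n,1]$ is the ratio of some market if and only if it is lower semicomputable.*

*Proof.* For a rational $\eta>0$, an *$\eta$-certificate* is a finite set $X\subset\mathcal L\cap\eta\mathbb Z^\Theta$ with an element $u_0$ such that:

- $m_i+u_0\ge0$;
- for all $u\in X$ and $\hat\theta\in\Theta$, some $w\in X$ satisfies $S(u,w;\theta,\hat\theta)\ge-2\eta$ for every silent lie $(\theta,\hat\theta)$.

Its *cost* is $c=\mathbb E_\mu(m_i+u_0)\ge0$. These conditions are decidable, so certificates can be enumerated.

Take any plan and round all its entries up to multiples of $\eta$. The resulting vectors are finite in number, and they lie in $\mathcal L$ by Lemma 4. Each slack changes by at most $2\eta$. We obtain an $\eta$-certificate of cost at most $\mathbb E_\mu(m_i+h_\emptyset)+\eta$.

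Conversely, take a certificate. Start at $u_0$ and follow its successors to obtain a bounded family $\tilde h$. Put
$$h=\frac{\gamma\,\tilde h+2\eta\,h^0}{\gamma+2\eta}.$$
The slack is affine in $(u,w)$. For $h$ it is zero between equivalent profiles, and at least $(-2\eta\gamma+2\eta\gamma)/(\gamma+2\eta)=0$ on all other silent lies. Also $m_i+h_\emptyset\ge0$. So $h$ is a plan, and
$$R_i\le c+C_0\eta,\qquad\text{where } C_0=2\,\mathbb E_\mu(m_i+h^0_\emptyset)/\gamma. \tag{7}$$

It follows that $R_i$ is the infimum of the enumerable set of rationals $c+C_0\eta$. Thus $\overline W-\sum_iR_i$ is lower semicomputable. Dividing by the positive rational $\overline W$ proves the first claim, and Theorem 1 gives the second. ∎

### 4.3 Why the construction fails for private values

**Proposition 2.** *There is an algorithm that, given a market in which each $v_i(a,\theta)$ depends only on $a$ and $\theta_i$, computes $\mathrm{OPT}$ to any requested precision.*

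*Proof.* With private values every lie is silent. Given a plan, let $\zeta$ be the supremum of $h_\sigma(\hat\theta)-h_\sigma(\theta)$ over all $\sigma$ and all pairs with $\hat\theta_{-i}=\theta_{-i}$. By (1) and SMTT, $\zeta\le\max\Delta+\delta\zeta$. So $\zeta\le\max\Delta/(1-\delta)$.

Subtract functions of $\theta_{-i}$ so that $\min_{\theta_i}(m_i+h_\sigma)=0$ for all $\sigma$ and $\theta_{-i}$. This preserves all slacks and does not increase the rent. Every entry now has absolute value at most $Z=\max W+\max\Delta/(1-\delta)$.

There are finitely many $\eta$-certificates with entries in $[-Z,Z+\eta]$. Let $c_\eta$ be their least cost. Rounding and (7) give
$$c_\eta-\eta\le R_i\le c_\eta+C_0\eta .$$
Since $c_\eta$ and $C_0$ are computable, so is $R_i$. ∎

With private values, an agent can always escape a large bet by changing her report. This bounds the useful stakes, and discounting then takes effect. With interdependent values, the other agents' experience can hold her to the bet.

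## 5 Conclusions and Future Work

The second round of reports makes efficiency as easy to implement as it is with private values. The same reports make the best revenue of an efficient mechanism uncomputable. In finite markets with unique efficient allocations, this revenue can always be approached from below. In general, no algorithm can tell how much remains to be gained.

Our markets are not generic. They use distinct types that give the other agents exactly the same values, and exact equalities between transition probabilities. The results also need history-dependent payments with no cap fixed in advance. We do not know the least number of types for which the optimum can be uncomputable. It would also be useful to find economic conditions on the transitions, such as monotonicity, that restore computability when valuations are interdependent.
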